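# On the spectral visibility of rotating eigenspaces in high dimensional covariation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heinrich and Podolskij found the limiting spectral distribution of the empirical covariation matrix of a Brownian integral whose volatility is a matrix-valued step function, when the ratio of dimension to sample size tends to $c\in(0,\infty)$. We ask whether their theorem produces any law that a volatility with fixed eigenspaces cannot produce. Under a common bound on the operator norm, the answer is yes for every $c$. Our examples switch once between two almost orthogonal projections, with ranks proportional to their durations $\delta_1>\delta_2$. If $\delta_1-\delta_2<2\sqrt c/(1+c)$, the limit law stays away from every law generated with fixed eigenspaces and the same norm bound, whatever the time dependence. Under the reverse strict inequality it is such a law. When eight sampling frequencies are compared, the separation holds for every asymptotically non-commuting pair in this family, and the competitor may have any finite norm bound.

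*Keywords:* diffusion processes, graph limits, high frequency data, random matrices, variance profiles.

*AMS Subject Classification:* 60B20, 62M07, 62H15.

## 1 Introduction

The eigenvalues of a large empirical covariation matrix depend on the whole path of the volatility and not only on its integral [ZL]. This paper studies whether they reveal that the eigenvectors of the volatility move.

We consider the process
$$X_t=X_0+\int_0^t f_s\,dW_s,\qquad t\in[0,1],$$
where $W$ is an $N$-dimensional Brownian motion and the $\mathbb R^{N\times N}$-valued function $f$ is deterministic or independent of $W$. Put
$$[X]^N_n=\sum_{i=1}^n\big(X_{i/n}-X_{(i-1)/n}\big)\big(X_{i/n}-X_{(i-1)/n}\big)^*,$$
and let $N/n\to c\in(0,\infty)$. For bounded step functions $f$ whose mixed spectral moments converge, Heinrich and Podolskij [HP] proved that the spectral distribution of $[X]^N_n$ has a non-random limit.

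They single out the case of *common eigenspaces*, in which all matrices $f_sf_s^*$ commute. In a joint eigenbasis the increments then have independent entries. The limit is therefore the law $G_{\sigma,c}$ of a Gram matrix with a *variance profile*, that is, a bounded measurable function $\sigma:[0,1]^2\to[0,\infty)$. In particular, the compact set
$$\mathcal C_c=\{G_{\sigma,c}:0\le\sigma\le1\}$$
contains all limits that arise with common eigenspaces and $\|f\|_{\rm op}\le1$, for any number of steps (see section 2.1).

The purpose of [HP] is to go beyond common eigenspaces. But does this give new laws? A given model certainly feels the position of its eigenspaces. However, a competing profile is an arbitrary function of two variables, and it only has to match a function of one variable.

We answer the question with a single jump. Let $\delta_1>\delta_2>0$, $\delta_1+\delta_2=1$, and
$$f_t=P\,1_{[0,\delta_1)}(t)+Q\,1_{[\delta_1,1]}(t),\tag{1.1}$$
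where $P,Q$ are orthogonal projections with $\operatorname{rank}P/N\to\delta_1$ and $\operatorname{rank}Q/N\to\delta_2$. Assume that the spectral distribution of $QPQ$ on the range of $Q$ converges to $\nu$. This is the law of the squared cosines of the principal angles, and it can be any probability measure on $[0,1]$. The conditions of [HP] hold, and we denote the limit law by $F_{\nu,c}$.

For $PQ=0$ we write $F_0$ for this law. It is a mixture of two Marčenko–Pastur laws, whose densities live on
$$I_i=[\delta_ia,\delta_ib],\qquad a=(1-\sqrt c)^2,\quad b=(1+\sqrt c)^2 .$$
The interiors of $I_1$ and $I_2$ meet exactly when $\delta_1-\delta_2<2\sqrt c/(1+c)$. This overlap decides whether a small rotation is visible.

**Theorem 1.1.** *Given $c$ and $\delta_1$, there is $\varepsilon_0>0$ such that the following holds for every $\nu$ supported in $[0,\varepsilon_0]$ and not concentrated at $0$.*

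*(i) If $\delta_1-\delta_2<2\sqrt c/(1+c)$, then $F_{\nu,c}\notin\mathcal C_c$.*

*(ii) If $\delta_1-\delta_2>2\sqrt c/(1+c)$, then $F_{\nu,c}\in\mathcal C_c$. It is generated by a constant volatility when $c<1$, and by a time-varying multiple of the identity when $c>1$.*

Since $\mathcal C_c$ is compact, the law in (i) has positive Lévy distance from it. So for every $c$ there are models (1.1) that the eigenvalues of $[X]^N_n$ distinguish consistently from all volatilities with common eigenspaces and norm at most one.

Using only every $j$-th observation replaces $c$ by $jc$, as in the volatility signature plot [ABDL]. With this additional information the conditions on the norm, the angles and the overlap disappear.

**Theorem 1.2.** *Let $c>0$ and $\delta_1>\delta_2$. There is a variance profile $\sigma$ such that $G_{\sigma,jc}$ and $F_{\nu,jc}$ have the same first eight moments for $j=1,\dots,8$ if and only if $\nu(\{0,1\})=1$.*

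Section 2 reviews related work and discusses the assumptions. The proofs are in section 3.

## 2 Related problems and remarks

### 2.1 Limit theory under common eigenspaces

Let $Y$ be an $N\times n$ matrix with independent centered Gaussian entries of variances $\sigma_{ji}/n$, where the $\sigma_{ji}$ are uniformly bounded. Let $\sigma_N$ be the associated step profile. Then the distance between the spectral distribution of $YY^*$ and $G_{\sigma_N,c}$ tends to zero almost surely. This goes back to Girko; see [HLN]. The law is characterized by (3.1) below.

Consequently, with common eigenspaces and $\|f\|_{\rm op}\le1$, the spectral distribution of $[X]^N_n$ approaches $\mathcal C_c$, however $f$ depends on time and on $N$. Diffusions of this kind are treated in [ZL] for scalar time variation and in [MWY] for simultaneously diagonalizable covariances.

The moments of $G_{\sigma,c}$ are positive combinations of homomorphism densities of trees in $\sigma$. They are thus increasing in $\sigma$ and continuous in the cut norm $\sup_{A,B}|\int_{A\times B}\sigma|$. Every sequence of profiles bounded by one has a subsequence that converges in this norm after measure preserving relabelings of the two variables ([LS]; see [DJ] for the bipartite version). Hence $\mathcal C_c$ is compact.

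### 2.2 Limit theory for general eigenspaces

Besides the moment formula of [HP], fixed point equations for non-commuting covariances are available in [CDS, BC], and for more general mixtures in [D]. The regularity of variance profile laws is analyzed in [AEK, A] under non-degeneracy conditions. We cannot impose those conditions on a competitor.

These works describe the law of a given model. We know of no earlier result separating the laws of non-commuting models from those of variance profiles.

### 2.3 Remarks on conditions of Theorems 1.1 and 1.2

The assumption $\delta_1\ne\delta_2$ is necessary. For $\delta_1=\delta_2$, equation (3.1) has a solution independent of $t$. Then $F_{\nu,c}$ is the law of the constant covariance $(P+Q)/2$ for every $c$.

Three moments never detect a rotation. They involve only traces of powers of $\int f_sf_s^*ds$, of $f_tf_t^*$, and of the product of these two matrices. These traces do not change if each $f_tf_t^*$ is replaced by its diagonal in an eigenbasis of the integral.

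The complement of $\mathcal C_c$ is open. So the conclusion of Theorem 1.1(i) survives small perturbations of $P$ and $Q$, for instance to invertible matrices of norm strictly below one.

Our $\varepsilon_0$ is not explicit, and we do not treat the case where $I_1$ and $I_2$ touch. We also do not know whether one frequency suffices when the norm of the competitor is unrestricted.

## 3 Proof

The strategy for Theorem 1.1(i) is as follows. The density of $F_0$ has a square root singularity inside its support, and this forces any profile with law $F_0$ to consist of two blocks. We then compute all first order perturbations of this profile and continue them analytically through $I_1\cap I_2$. On the second sheet they grow at most linearly, whereas the effect of a rotation grows quadratically. Sections 3.5 and 3.6 prove Theorem 1.1(ii) and Theorem 1.2.

We write $\mathbb C^\pm$ for the open half-planes, and $C$ for positive constants that may change from line to line.

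### 3.1 The fixed point equations

For a profile let $\Sigma_t=\sigma(\cdot,t)$ and $\tau=\int_0^1dx$. For (1.1) let $\Sigma_t=f_t$, and let $\tau$ be the limiting normalized trace. In both cases, for large $|z|$, the equation
$$\frac1{u_t}=z-c\,\tau\Big(\Sigma_t\Big(1-\int_0^1u_s\Sigma_s\,ds\Big)^{-1}\Big)\tag{3.1}$$
has a unique solution with $zu_t$ uniformly close to one. The limit law $F$ satisfies
$$\int_0^1u_t\,dt=\frac{1-c}z+c\int\frac{F(dx)}{z-x};$$
see [HLN] and [BC, Theorem 1, Proposition 3]. If $m_k$ are the moments of $F$, then
$$\Xi(z):=c\sum_{k\ge1}\frac{m_k}{kz^k}=\int_0^1\big(\log(zu_t)-zu_t+1\big)dt-c\,\tau\log\Big(1-\int_0^1u_t\Sigma_t\,dt\Big).\tag{3.2}$$
Indeed, (3.1) says that the right side is stationary in $u$. Both sides therefore have derivative $1/z-\int u_t\,dt$, and both vanish at infinity. We write $\Xi_\nu$, $\Xi_\sigma$ and $\Xi_0$ for the laws $F_{\nu,c}$, $G_{\sigma,c}$ and $F_0$.

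For (1.1), let $U_i$ be the integral of $u_t$ over the $i$-th step and put $q_i=U_i/(1-U_i)$. Since $(1-U_1P)^{-1}=1+q_1P$, we have
$$\tau\log(1-U_1P-U_2Q)=\sum_i\delta_i\log(1-U_i)+\delta_2\int\log(1-yq_1q_2)\,\nu(dy).\tag{3.3}$$

For profiles we also use a symmetric form. Let $\Omega$ be the disjoint union of a *coordinate side* $([0,1],c\,dx)$ and a *time side* $([0,1],dt)$, and call its measure $\pi$. Let $S$ be the symmetric kernel that equals $\sigma$ between the sides and vanishes within each side. We also write $S$ for its integral operator. Put $g=zu_t$ on the time side and $g=(1-\int\sigma(x,t)u_t\,dt)^{-1}$ on the coordinate side. Then
$$\frac1g=1-\frac{Sg}z,\qquad \Xi_\sigma=L_S(g):=\int(\log g-g+1)\,d\pi+\frac1{2z}\int g\,Sg\,d\pi,\tag{3.4}$$
and $g$ is a stationary point of $L_S$.

With $\zeta^2=z$, the function $m=g/\zeta$ extends to all $\zeta\in\mathbb C^+$ as the unique solution of
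$$1/m=\zeta-Sm,\qquad\operatorname{Im}m<0 .$$
Each component of $m$ is the Cauchy transform of a probability measure [AEK, Proposition 2.1]. Thus $\int m\,d\pi$ is the Cauchy transform of a symmetric measure $\mu_S$. The image of $\mu_S$ under squaring equals $2c\,G_{\sigma,c}$ on $(0,\infty)$.

### 3.2 Profiles with law $F_0$

In sections 3.2–3.4 all profiles are bounded by one, and $\delta_1a<\delta_2b$.

A kernel is *connected* if it does not vanish almost everywhere on $A\times A^c$ for any $A$ such that $A$ and $A^c$ both have positive measure. Every kernel is a direct sum of countably many connected kernels and a zero kernel [J]. The measure $\mu_S$ is the sum of the measures of these parts.

The next lemma adapts the stability analysis of [AEK], which is based on the operator $|m|S|m|$, to arbitrary connected kernels.

**Lemma 3.1.** *Let $0\le S\le1$ be connected. Suppose that $\mu_S$ has a continuous positive density near $\zeta_0>0$. Then this density is analytic at $\zeta_0$.*

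*Proof.* Put $y=-\operatorname{Im}m$. Then $y/|m|^2=\operatorname{Im}\zeta+Sy$. The Schur test with the function $y/|m|$ shows that $|m|S|m|$ has norm at most one on $L^2$. The identity $\zeta m=1+mSm$ now gives $\|m\|_2\le C/|\zeta|$.

Choose $\zeta_k=\zeta_0+ir_k$ with $r_k\downarrow0$ such that $m(\zeta_k)$ converges weakly, and call the limit $m$. Then $Sm(\zeta_k)\to Sm$ pointwise. By Fatou's lemma, $\zeta_0-Sm\neq0$ almost everywhere. Hence $m(\zeta_k)\to m$ almost everywhere and in $L^1$, and
$$1/m=\zeta_0-Sm,\qquad y/|m|^2=Sy .$$
The density is positive, so $y\not\equiv0$. Connectedness then gives $y>0$ almost everywhere.

The map $r\mapsto\zeta_0-\int rm\,d\pi$ has no zero on the weakly compact set $\{0\le r\le1\}\subset L^2$, because its imaginary part vanishes only at $r=0$. Its modulus is therefore bounded below. Applying this to the rows of $S$ shows that $m$ is bounded. Since $Sm(\zeta_k)\to Sm$ uniformly, we get $m(\zeta_k)\to m$ in $L^\infty$.

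Next we show that $1-m^2S$ is invertible on $L^\infty$. The operator $S$ is compact on $L^2$ and maps $L^2$ to $L^\infty$, so it suffices to exclude a solution $w\ne0$ of $w=m^2Sw$. For such a solution,
$$|w|/|m|^2=|Sw|\le S|w| .$$
Both ends have the same integral against $y$, so equality holds almost everywhere. By connectedness, $w$ vanishes only on a null set. Moreover, $w_{v'}$ has the same argument as $w_v/m_v^2$ for almost all $(v,v')$ with $S(v,v')>0$. Exchanging $v$ and $v'$ shows that $m_vm_{v'}$ is real for these pairs. Then $\zeta_0m=1+mSm$ is real, which contradicts $y>0$.

The implicit function theorem gives an analytic solution near $\zeta_0$. By local uniqueness it agrees with $m(\cdot)$ near $\zeta_k$ for large $k$. It therefore continues $m(\cdot)$ across $\zeta_0$. ∎

A *two-block profile* is the indicator function of $(A_1\times J_1)\cup(A_2\times J_2)$, where $(A_1,A_2)$ and $(J_1,J_2)$ are partitions of the coordinate side and the time side. We call $A_i\cup J_i$ block $i$, and put $\alpha_i=\pi(A_i)$, $\beta_i=\pi(J_i)$.

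**Lemma 3.2.** *If $G_{\sigma,c}=F_0$, then $\sigma$ equals almost everywhere a two-block profile with $\alpha_i=c\delta_i$ and $\beta_i=\delta_i$.*

*Proof.* Consider a direct summand of $S$ whose sides have measures $\alpha$ and $\beta$. By monotonicity of the moments, its contribution to $G_{\sigma,c}$ is supported in $[0,(\sqrt\alpha+\sqrt\beta)^2]$. Only finitely many connected parts can thus reach a given positive level, and one of them reaches $\delta_1b$.

Let $\alpha,\beta$ be the sizes of this part, and put
$$\varrho_1=(\sqrt\alpha+\sqrt\beta)^2\ge\delta_1b,\qquad\varrho_2=(\sqrt{c-\alpha}+\sqrt{1-\beta})^2 .$$
By the Cauchy–Schwarz inequality, $\varrho_1+\varrho_2\le b$, with equality only if $\alpha=c\beta$.

Suppose that $\varrho_2<\delta_2b$. Then our connected part alone produces $F_0$ near $\delta_2b$. But the density of $F_0$ is continuous and positive there and has a square root singularity. This contradicts Lemma 3.1.

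Hence $\varrho_i=\delta_ib$ and $(\alpha,\beta)=(c\delta_1,\delta_1)$. So $\sigma$ vanishes outside two rectangles of total area $\delta_1^2+\delta_2^2$. This number is also the mean of $F_0$, which equals $\iint\sigma$. Therefore $\sigma=1$ on the rectangles. ∎

### 3.3 First order perturbations

For a two-block profile put $U_i=z^{-1}\int_{J_i}g\,d\pi$ and $V_i=z^{-1}\int_{A_i}g\,d\pi$. Then $g=1/(1-U_i)$ on $A_i$, $g=1/(1-V_i)$ on $J_i$, and
$$zU_i(1-V_i)=\beta_i,\qquad zV_i(1-U_i)=\alpha_i .\tag{3.5}$$
Unless stated otherwise, in sections 3.3 and 3.4 the symbols $U_i,V_i,q_i$ refer to the sizes $\alpha_i=c\delta_i$, $\beta_i=\delta_i$. In that case
$$z=\delta_iK(U_i),\qquad K(U)=\frac1U+\frac c{1-U},\qquad V_i=\frac{cU_i}{1-U_i+cU_i}.$$

The real rational function $K$ has degree two and critical values $a,b$. It maps $\mathbb C^-$ conformally onto $\mathbb C^+\cup(a,b)\cup\mathbb C^-$. The value $b$ is taken at the simple critical point $U_*=1/(1+\sqrt c)$. The map $U_i\mapsto V_i$ preserves $\mathbb C^-$ and is an increasing bijection of $(0,1)$. It follows that $U_i$ and $V_i$ continue from $\mathbb C^+$ to analytic $\mathbb C^-$-valued functions on the domain
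$$\mathcal D=\mathbb C^+\cup(\delta_1a,\delta_2b)\cup\mathbb C^- .$$
Their behaviour at infinity is
$$U_i\sim\frac{\delta_i}z,\ \ V_i\sim\frac{c\delta_i}z\quad(z\to i\infty),\qquad 1-U_i\sim\frac{c\delta_i}z,\ \ 1-V_i\sim\frac{\delta_i}z\quad(z\to-i\infty).\tag{3.6}$$

Consider a sequence of profiles $\sigma$ with $G_{\sigma,c}\to F_0$. We suppress its index and pass to subsequences freely. By compactness and Lemma 3.2, after relabeling, $\sigma$ converges in cut norm to a two-block profile. Testing on the four rectangles shows that it converges in $L^1$.

Let $\sigma^0$ be a two-block profile that minimizes $h=\|\sigma-\sigma^0\|_1$. It exists because this distance is a weakly continuous function of $(1_{A_1},1_{J_1})$ that is affine in each argument. We have $h\to0$. Applying Lemma 3.2 to limits of $\sigma^0$, we may label the blocks so that $\alpha_i\to c\delta_i$ and $\beta_i\to\delta_i$. Let $S^0$ be the kernel of $\sigma^0$, and put $D=S-S^0$.

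For $v\in\Omega$, let $i(v)$ be its block. Let $p(v)\in[0,1]^2$ consist of the averages of $S(v,\cdot)$ over the two blocks on the opposite side. Put $d_v=\int|\sigma-\sigma^0|$, integrated over the row or column $v$. Then $d_v$ is comparable to the $\ell^1$-distance $|p-e_i|$, where $i=i(v)$ and $e_1,e_2$ are the unit vectors.

Moving $v$ to the other block turns $d_v$ into $1-d_v$. So minimality gives $d_v\le1/2$ almost everywhere. Hence $|p-e_{3-i}|\ge1/2$, and
$$|p-e_i|\le4\min_j|p-e_j| .\tag{3.7}$$

We first vary the block sizes. All expansions below are uniform for $z$ in a fixed closed disc $\mathcal D_0\subset\mathbb C^+$ far from the origin. By stationarity, the derivatives of $\Xi_{\sigma^0}$ in $\alpha_1$ and $\beta_1$ are
$$\Lambda=\log(1-U_2)-\log(1-U_1),\qquad\Lambda'=\log(1-V_2)-\log(1-V_1).$$
For $c\ne1$ we obtain, with $\lambda=\alpha_1-c\delta_1$ and $\lambda'=\beta_1-\delta_1$,
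$$\Xi_{\sigma^0}-\Xi_0=\lambda\Lambda+\lambda'\Lambda'+o(|\lambda|+|\lambda'|).\tag{3.8}$$
The functions $\Lambda,\Lambda'$ are then linearly independent. Indeed, by (3.6) the ratio $\Lambda'/\Lambda$ tends to $c$ at $i\infty$ and to $1$ at $-i\infty$.

For $c=1$, the function $\Xi_{\sigma^0}$ is symmetric in $(\alpha_1,\beta_1)$. It is therefore analytic in $\lambda=(\alpha_1+\beta_1)/2-\delta_1$ and $\lambda'=(\alpha_1-\beta_1)^2/4$. By (3.5), $V_i-U_i=(\alpha_i-\beta_i)/z$ for all sizes. Inserting this in the difference of the two derivatives shows that (3.8) holds with
$$\Lambda':=-U_1/\delta_1-U_2/\delta_2,\qquad\lambda'\ge0 .$$
We use this definition when $c=1$.

Finally, put
$$\eta=h+|\lambda|+|\lambda'|,\qquad B=\{v:d_v>h^{1/3}\}.$$
Let $Z=(U_1,U_2)$ for $v$ on the coordinate side, and $Z=(V_1,V_2)$ for $v$ on the time side. Let $D_{ij}$ be $c/\delta_j$ times the integral of $\sigma-\sigma^0$ over $(A_i\setminus B)\times(J_j\setminus B)$. Then
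$$D_{11},D_{22}\le0\le D_{12},D_{21},\qquad h\asymp\sum_{i,j}|D_{ij}|+\int_B|p-e_{i(v)}|\,d\pi .\tag{3.9}$$

**Lemma 3.3.** *On $\mathcal D_0$ we have $\Xi_\sigma-\Xi_0=\Theta+o(\eta)$, where*
$$\Theta=\lambda\Lambda+\lambda'\Lambda'+\sum_{i,j}D_{ij}\frac{U_j}{1-U_i}+\int_B\big[\log(1-Z_{i(v)})-\log(1-p\cdot Z)\big]\,d\pi .$$
*The function $\Theta$ is analytic on $\mathcal D$, and it is $O(\eta)$ on compact subsets. Moreover, $|\Theta(-ir)|\le C\eta r$ for all $r\ge C$.*

*Proof.* For $z\in\mathcal D_0$, the map $T(g)=1/(1-Sg/z)$ preserves $\{|g-1|\le1/2\}$ and is a $\frac12$-contraction there in $L^2$. Let $g^0$ solve (3.4) for $S^0$. Define $\tilde g=g^0$ off $B$ and $\tilde g=T(g^0)$ on $B$.

The residual $\tilde g-T(\tilde g)$ is $O(d_v+\pi(B))$ off $B$ and $O(\pi(B))$ on $B$. Since $\pi(B)=O(h^{2/3})$, its squared $L^2$ norm is $O(h^{4/3})$. The same bound then holds for $\|\tilde g-g\|_2^2$. By stationarity,
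$$\Xi_\sigma=L_S(\tilde g)+O(h^{4/3}).$$

On $B$ we have $(\tilde g-g^0)(1-Sg^0/z)=g^0Dg^0/z$. Expanding $L_S$ around $g^0$ therefore gives
$$L_S(\tilde g)=\Xi_{\sigma^0}+\frac1{2z}\int g^0Dg^0\,d\pi+\int_B\Big(\log\frac{\tilde g}{g^0}-\frac{g^0Dg^0}z\Big)d\pi+O(\pi(B)^2).$$
The contributions of $D$ on $B\times B^c$ and $B^c\times B$ cancel. That of $B\times B$ is $O(\pi(B)^2)$. Apart from $\Xi_{\sigma^0}$, what remains is the last two terms of $\Theta$, evaluated at the sizes $\alpha_i,\beta_i$. Replacing these sizes by their limits costs $o(h)$. Together with (3.8), this proves the expansion.

For $z\in\mathcal D$ and $p\in[0,1]^2$, the number $1-p\cdot Z$ lies in $\mathbb C^+\cup\{1\}$. Its logarithm is analytic in $z$ and Lipschitz in $p$, locally uniformly in $z$. With (3.9), this gives the local bound.

Now let $z=-ir$ with $r$ large. By (3.6), $|1-p\cdot Z|\ge1/4$ if $p_1+p_2\le1/2$, and $\operatorname{Im}(1-p\cdot Z)\ge1/(Cr)$ otherwise. So the Lipschitz constant is $O(r)$. Also $U_j/(1-U_i)=O(r)$, and $\Lambda,\Lambda'$ are bounded. ∎

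### 3.4 Proof of Theorem 1.1(i)

It remains to rule out that the terms of $\Theta$ cancel each other.

**Lemma 3.4.** *If $\eta>0$ along the sequence, then $\Theta/\eta$ cannot tend to zero on $\mathcal D$.*

*Proof.* Suppose that it does. We show that every term on the right of (3.9), as well as $\lambda$ and $\lambda'$, is $o(\eta)$. This is a contradiction.

*Step 1: terms linking the blocks.* Near $z=\delta_2b$, take $U_2$ as the variable, ranging over a small disc around $U_*$. The function $U_1$ is analytic in $z$ there. Thus at $U_*$ we have $U_1\in\mathbb C^-$ and $dU_1/dU_2=0$. Also $Z_2\in(0,1)$, so $1-p\cdot Z\in\mathbb C^+\cup(0,1]$ for all $p$.

Hence $\Theta/\eta$ extends analytically and boundedly to a fixed disc. It tends to zero on the lower half of this disc. By Vitali's theorem, $d\Theta/dU_2=o(\eta)$ at $U_*$. The imaginary part of this derivative is
$$D_{12}\operatorname{Im}\frac1{1-U_1}+D_{21}\frac{\operatorname{Im}U_1}{(1-U_*)^2}+\int_B\frac{dZ_2}{dU_2}\,\frac{p_1p_2\operatorname{Im}Z_1}{|1-p\cdot Z|^2}\,d\pi .$$
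All three terms are non-positive, so
$$D_{12}+D_{21}+\int_Bp_1p_2\,d\pi=o(\eta).$$
The set where $\max(p_1,p_2)<1/2$ has measure $O(\eta)$. Use the Cauchy–Schwarz inequality on this set, and $\min(p_1,p_2)\le2p_1p_2$ off it. This gives
$$\int_B\min(p_1,p_2)\,d\pi=o(\eta).\tag{3.10}$$

*Step 2: terms within the blocks.* In $\Theta$, delete the terms with $D_{12}$ and $D_{21}$, and replace the smaller entry of each $p(v)$ by zero. This changes $\Theta$ by $o(\eta)$ on compact subsets of $\mathcal D$. The result has the form $\theta_1(U_1)+\theta_2(U_2)$. Each $\theta_j$ is analytic and $O(\eta)$ near every point of $\mathbb C^-\cup(0,1)$.

The argument of Step 1 gives $\theta_2'(U_*)=o(\eta)$. At $z=\delta_1b$, the continuation of $U_2$ from $\mathbb C^+$ is analytic in $z$ and has its value in $(0,1)$. So the same argument with the variable $U_1$ gives $\theta_1'(U_*)=o(\eta)$.

We add these two derivatives. The contributions of $\Lambda$ cancel, and so do those of $\Lambda'$ if $c\ne1$. Write $\bar p=\max(p_1,p_2)$. Let $Z_*\in(0,1)$ and $Z_*'>0$ be the value and the derivative of $Z_j$ at $U_j=U_*$. We obtain
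$$\frac{D_{11}+D_{22}}{(1-U_*)^2}-\int_B\frac{Z_*'\,(1-\bar p)}{(1-Z_*)(1-\bar pZ_*)}\,d\pi-1_{\{c=1\}}\frac{\lambda'}{\delta_1\delta_2}=o(\eta).$$
Again all terms are non-positive, so each is $o(\eta)$. Combining this with (3.7), (3.9) and (3.10) yields $h=o(\eta)$.

*Step 3: block sizes.* We are left with $\lambda\Lambda+\lambda'\Lambda'=o(\eta)$. If $c\neq1$, linear independence gives $\lambda,\lambda'=o(\eta)$. If $c=1$, Step 2 gave $\lambda'=o(\eta)$, and $\lambda=o(\eta)$ follows because $\Lambda\not\equiv0$. ∎

Suppose now that Theorem 1.1(i) fails. Then there is a sequence of measures $\nu$, with means $\bar\nu>0$ and supports shrinking to $\{0\}$, and there are profiles with $G_{\sigma,c}=F_{\nu,c}\to F_0$. By (3.2), (3.3) and stationarity,
$$\Xi_\nu-\Xi_0=c\delta_2\bar\nu\,\big(q_1q_2+o(1)\big)\qquad\text{on }\mathcal D_0 .$$
Comparing with Lemma 3.3 gives $\bar\nu=O(\eta)$. So $\eta>0$, and we may assume that $c\delta_2\bar\nu/\eta\to\kappa\in[0,\infty)$. By Vitali's theorem,
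$$\Theta/\eta\to\kappa\,q_1q_2\qquad\text{on all of }\mathcal D .$$
At $z=-ir$ the left side is at most $Cr$ in modulus. On the other hand, $|q_1q_2|\sim r^2/(c^2\delta_1\delta_2)$ by (3.6). Hence $\kappa=0$, which contradicts Lemma 3.4. ∎

### 3.5 Proof of Theorem 1.1(ii)

Now $I_1$ and $I_2$ are disjoint, and so $c\ne1$. We first take $c<1$. We construct a global inverse of the Cauchy transform, a device known from proofs of free infinite divisibility [BBLS].

The laws of constant volatilities of norm at most one form a compact set. We may therefore assume that $\nu$ has finite support in $[0,\varepsilon_0]$. By (3.3), equation (3.1) reads
$$z=(\delta_i+\chi)\Big(1+\frac1{q_i}\Big)+(c\delta_i+\chi)(1+q_i),\qquad\chi=c\delta_2\int\frac{yq_1q_2}{1-yq_1q_2}\,\nu(dy),\tag{3.11}$$
for $i=1,2$. Put $s=U_1+U_2$. On $\mathbb C^+$, this is the Cauchy transform of the probability measure that consists of $cF_{\nu,c}$ and an atom $1-c$ at zero.

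*Step 1: three sheets.* For $\chi=0$, the $i$-th equation has two solutions $q_i^\pm$ off $I_i$, with $q_i^+(\infty)=0$ and $q_i^+q_i^-=1/c$. Build a surface $\mathcal B$ from three pieces:

- $\mathbb C^+$, carrying $(q_1^+,q_2^+)$;
- a copy of $\mathbb C^-$, attached along $I_1$ and carrying $(q_1^-,q_2^+)$;
- a copy of $\mathbb C^-$, attached along $I_2$ and carrying $(q_1^+,q_2^-)$.

The function $s$ is analytic on $\mathcal B$ and has two properties.

(a) Its only poles on the closure of $\mathcal B$ are the three boundary points over $z=0$. Its residues there are $1-c$, $(1-c)\delta_2$ and $(1-c)\delta_1$.

(b) On the rest of the boundary it is real, except in the interior of $I_2$ on the first lower copy and of $I_1$ on the second. There $\operatorname{Im}s>0$.

For small $\varepsilon_0$ this description persists for (3.11), with slightly moved endpoints. Indeed, away from the endpoints, $q_1q_2$ is analytic in $(z,\chi)$ on each of the three sheets, also at $z=\infty$. So the second equation has a unique small solution $\chi=O(\varepsilon_0)$, which is real on the real arcs.

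Near an endpoint of $I_i$ we use $q_i$ as the variable instead. Then $z$ and $s$ are real analytic functions of $q_i$, within $O(\varepsilon_0)$ of the unperturbed ones. Hence $z$ keeps one simple real critical point, and $ds/dq_i$ stays positive there. This preserves (b). A pole of $s$ requires $q_i=-1$, which forces $z=0$, and its residue does not depend on $\chi$. This preserves (a).

*Step 2: inversion.* By (b), $s$ is a proper map from $\{\operatorname{Im}s<0\}\subset\mathcal B$ onto $\mathbb C^-$. By (a), large values are taken exactly once, near the origin of $\mathbb C^+$. So the map has degree one, and $z$ is an analytic function of $s\in\mathbb C^-$.

The function $\Phi(s)=z(s)-1/s$ satisfies $\operatorname{Im}\Phi\le0$. This is clear where $\operatorname{Im}z\le0$. Elsewhere it is the inequality $\operatorname{Im}(1/s)\ge\operatorname{Im}z$, which holds for the Cauchy transform of any probability measure. Moreover, $s\Phi(s)\to-c$ as $s\to\infty$. The Nevanlinna representation gives a probability measure $\mu$ with
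$$z=\frac1s+c\int\frac{\mu(dr)}{r-s}.\tag{3.12}$$

*Step 3: the norm bound.* We claim that $\mu((-\infty,1))=0$. Near $s=0$ the function $\Phi$ is real analytic. The points at infinity of the lower copies have $s=1$. It thus suffices to show that $z$ is real at any point of $\mathcal B$ where $s$ is real, $s<1$ and $s\ne0$.

At such a point, $U_1$ is a critical point of
$$t\mapsto\delta_1\log t+\delta_2\log(s-t)-c\,\tau\log\big(1-tP-(s-t)Q\big).$$
Since $\nu$ has finite support, the derivative of this function has the form
$$\frac{\delta_1}t+\frac{\delta_2}{t-s}-\sum_{j=1}^k\frac{\gamma_j}{t-t_j},\qquad\gamma_j>0,\quad\sum_j\gamma_j\le c<1,$$
with distinct $t_j$. The symmetric pencil $1-tP-(s-t)Q$ is positive definite for $t$ between $0$ and $s$. So the $t_j$ are real and lie outside that segment.

Sign changes give one zero inside the segment, and one next to each $t_j$ on the side away from it. These are all $k+1$ zeros. Hence $U_1$, $U_2$ and $z$ are real, and the claim follows.

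Let $H$ be the image of $\mu$ under $r\mapsto1/r$. It is supported in $[0,1]$, and (3.12) is the Marčenko–Pastur equation [MP] for the population law $H$. This settles the case $c<1$.

*Step 4: the case $c>1$.* Choose $P=E_1E_1^*$ and $Q=E_2E_2^*$, where the $E_i$ are isometries of ranks $N_i$ with $N_1+N_2=N$ and $\|E_1^*E_2\|^2\le\varepsilon_0$. Up to a perturbation of bounded rank,
$$[X]^N_n=\frac1n\sum_iE_iY_iY_i^*E_i^*,$$
where the $Y_i$ are independent standard Gaussian $N_i\times n_i$ matrices, $n_1+n_2=n$ and $n_i<N_i$.

Write $Y_i=O_i(Y_i^*Y_i)^{1/2}$. The isometry $O_i$ is independent of $Y_i^*Y_i$, and the matrix above equals
$$\frac1n\sum_i(E_iO_i)\,Y_i^*Y_i\,(E_iO_i)^* .$$
Given the $O_i$, this is $N/n$ times a model of type (1.1) on an $n$-dimensional subspace, with $N$ observations. Its squared cosines are at most $\varepsilon_0$.

The hypothesis of (ii) is invariant under $c\mapsto1/c$. So the first case applies along a subsequence on which the angle distributions converge. It shows that the non-zero spectrum has the same limit as that of $n^{-1}A^{1/2}Y^*YA^{1/2}$, where $Y$ is standard Gaussian of size $N\times n$ and $A$ is diagonal with $0\le A\le1$. This matrix has the same non-zero eigenvalues as $n^{-1}YAY^*$, which is the empirical covariation of a scalar volatility. ∎

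### 3.6 Proof of Theorem 1.2

If $\nu(\{0,1\})=1$, then $P$ and $Q$ can be chosen to commute, and the required profile exists.

Conversely, let $\sigma$ be as in the theorem. In both models $m_k$ is a polynomial in $c$ of degree at most $k-1$, with constant term $\tau((\int\Sigma_t\,dt)^k)$. So the polynomials $m_1,\dots,m_8$ of the two models agree.

Put $a_t=\tau(\Sigma_t)$ and $R(w)=\int\Sigma_t(w-a_t)^{-1}dt$. For $z=cw$ and $c\to\infty$, equation (3.1) gives
$$cu_t=\frac1{w-a_t}+\frac{\tau(\Sigma_tR)}{c\,(w-a_t)^2}+O(c^{-2}).$$
Inserting this in (3.2) yields $\Xi(cw)=\xi_0+\xi_1/c+\xi_2/c^2+O(c^{-3})$, where
$$\xi_0=-\int_0^1\log\Big(1-\frac{a_t}w\Big)dt,\qquad\xi_1=\frac{\tau(R^2)}2,\qquad\xi_2=\frac{\tau(R^3)}3+\frac12\int_0^1\frac{\tau(\Sigma_tR)^2}{(w-a_t)^2}\,dt .$$
The expansions of these three functions at infinity agree in the two models up to and including the order $w^{-8}$.

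From now on $\Sigma_t$ belongs to $\sigma$. From $\xi_0$ we get $\int(a_t-\delta_1)^2(a_t-\delta_2)^2dt=0$. Comparing the means shows that $J_i=\{t:a_t=\delta_i\}$ has measure $\delta_i$. Let $M_i\geq0$ be the average of $\Sigma_t$ over $J_i$. Then
$$\tau(M_i)=\delta_i,\qquad R=\sum_i\frac{\delta_iM_i}{w-\delta_i}.$$
In both models, $\xi_1$ and $\xi_2$ are now rational functions with denominator $(w-\delta_1)^4(w-\delta_2)^4$. They agree up to $O(w^{-9})$, so they are identical.

The poles of $\xi_1$ give $\tau(M_i^2)=\delta_i$ and $\tau(M_1M_2)=\tau(PQ)$. In particular, $\tau(\Sigma_tM_i)$ has mean $\delta_i$ on $J_i$. The fourth order pole of $\xi_2$ at $\delta_i$ shows that its mean square is $\delta_i^2$. So it equals $\delta_i$ almost everywhere on $J_i$.

The coefficient of $(w-\delta_1)^{-3}$ in $\xi_2$ is therefore
$$\frac{\delta_1^3}3\,\tau(M_1^3)+\frac{\delta_1^3\delta_2}{\delta_1-\delta_2}\,\tau(M_1M_2).$$
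It follows that $\tau(M_1^3)=\delta_1$, and likewise $\tau(M_2^3)=\delta_2$. Hence $\tau(M_i(1-M_i)^2)=0$, and $M_1,M_2$ are indicator functions.

Finally, we compare the constant terms of $m_4$:
$$0=\tau\big((\delta_1M_1+\delta_2M_2)^4\big)-\tau\big((\delta_1P+\delta_2Q)^4\big)=2\delta_1^2\delta_2^2\,\tau(PQ-PQPQ).$$
The right side equals $2\delta_1^2\delta_2^3\int y(1-y)\,\nu(dy)$. Thus $\nu(\{0,1\})=1$. ∎
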